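# Active Clinical Trials Without Valid Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

An active clinical trial randomizes a patient only if a confidence interval for that patient's treatment contrast contains zero. The guarantees for such trials require intervals that cover simultaneously, whereas the kernel procedure recommended for practice uses pooled data and a fixed, small multiplier. We determine what this procedure learns. For every multiplier, its treatment rule converges almost surely. On each connected region where one treatment is better, the limit is either right almost everywhere or wrong almost everywhere. If the contrast crosses zero regularly, a majority vote of the interim rules attains the minimax active learning rate. Over the full Lipschitz class, however, the trial has the same worst-case rate as its pilot sample. We also obtain the exact worst-case rate when the remaining patients are admitted with a polynomially decaying probability.

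## 1 Introduction

An individualized treatment rule (ITR) assigns treatment according to a patient's covariates. To learn such a rule cheaply, Minsker, Zhao and Cheng (2016), henceforth MZC, proposed randomizing only those patients whose better treatment is still in doubt. With $N$ randomized patients, intrinsic dimension $d$ and margin exponent $\gamma$, their Algorithm 1 has regret $N^{-(1+\gamma)/(2+d-\gamma)}$ up to logarithms. The rate of a conventional trial is $N^{-(1+\gamma)/(2+d)}$.

That algorithm uses fresh data at each stage, builds a simultaneous confidence band, and permanently retires the covariate values it has resolved. For practice, MZC describe a different procedure. Each candidate is checked against a kernel estimate from the data collected so far, and the interval has radius equal to a fixed multiple of a local bandwidth. Nothing guarantees that these intervals cover. Yet their supplementary experiments show little sensitivity to multipliers between 0.3 and 1. We therefore ask: *what does an active trial learn when its confidence intervals are wrong?*

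The answer is topological. If the estimated contrast has the wrong sign on part of a region and the right sign on another part, it vanishes somewhere in between. Patients near this false boundary are in doubt however narrow the intervals are, so they are recruited, and the false boundary cannot last. The only permanent error is the loss of a whole region. A quantitative form of this argument gives the optimal rate for regular contrasts. Small isolated regions do get lost, and they determine the worst case. MZC also suggest admitting patients who are not in doubt with a lower probability. We show that a common lower probability can at best restore the conventional worst-case rate, while a graded probability restores the active one.

Our work belongs to nonparametric active learning (Castro and Nowak, 2008; Minsker, 2012). Locatelli, Carpentier and Kpotufe (2017) and Kpotufe, Yuan and Zhao (2022) adapt to unknown smoothness at a logarithmic cost. They do so by aggregating subroutines that use valid intervals and a bound on the Hölder constant. Perchet and Rigollet (2013) avoid logarithms in a related bandit problem by calibrating the confidence level to the scale.

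That sampling near an estimated boundary can miss a cluster is well known (Schütze, Velipasaoglu and Pedersen, 2006; Dasgupta and Hsu, 2008). The consistency results of Dasgupta (2012) and Goetz and Tewari (2019) rely on continued random sampling, and Mussmann and Liang (2018) and Raj and Bach (2022) analyze parametric models. Closest in spirit are Dasarathy, Nowak and Zhu (2015) and Dasgupta and Freund (2023). Their algorithms find regions by random sampling and then refine the boundaries, with local decisions made reliable by a union bound. In the trial studied here, local decisions need not be reliable and random sampling ends with the pilot. Querying with a probability that decreases with the estimated margin goes back at least to Cesa-Bianchi, Gentile and Zaniboni (2006).

Section 2 defines the trials and Section 3 states the results. Section 4 translates them into sample sizes, and Section 5 discusses their limits. All proofs are in the Appendix.

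## 2 Methodology

### 2.1 Optimal Individualized Treatment Rule

A patient has covariates $X\sim\Pi$ with support $\mathcal X\subset\mathbb R^p$, a treatment $A\in\{-1,1\}$ and an outcome $R$. Let $\eta_j(x)=\mathbb E[R\mid A=j,X=x]$, and let $f^*=\eta_1-\eta_{-1}$ be the contrast. The value $V(D)=\mathbb E\,\eta_{D(X)}(X)$ of a rule $D$ is maximized by $D^*=\operatorname{sign}f^*$, where $\operatorname{sign}0=1$. The regret is
$$\mathcal R(D)=V(D^*)-V(D)=\int |f^*|\,I\{D\ne D^*\}\,d\Pi .$$

### 2.2 Interval Construction

Candidates arrive with independent covariates $X_1,X_2,\ldots\sim\Pi$. Let $E_i$ indicate that candidate $i$ is enrolled. The first $N_0\ge2$ candidates form the *pilot* and are all enrolled. Treatments $A_i$ are fair coin tosses, except that the first two patients receive different treatments so that neither arm is empty. Outcomes $R_i$ of enrolled patients are observed without delay.

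Let $n_{s,j}(x,h)$ count the enrolled patients $i\le s$ with $A_i=j$ and $X_i$ in the closed ball $B(x,h)$. For a kernel $K$ and a constant $\kappa>0$, define
$$h_s(x)=\min\Big\{h>0:\ h^2\min_{j=\pm1}n_{s,j}(x,h)\ge\kappa\Big\},$$
$$\hat\eta_{s,j}(x)=\frac{\sum_{i\le s}E_iI\{A_i=j\}K\big((x-X_i)/h_s(x)\big)R_i}{\sum_{i\le s}E_iI\{A_i=j\}K\big((x-X_i)/h_s(x)\big)} .$$
Put $\hat f_s=\hat\eta_{s,1}-\hat\eta_{s,-1}$ and $\hat D_s=\operatorname{sign}\hat f_s$. For a multiplier $t>0$, call $x$ *doubtful* at time $s$ if
$$|\hat f_s(x)|\le t\,h_s(x).$$
This is the construction in Section 2.3.1 of MZC, updated after each patient. Our $\kappa$ and $t$ are their $C_1/L^2$ and $tL$. Here both are **arbitrary fixed positive numbers**, unrelated to the true smoothness or noise level.

### 2.3 Active Clinical Trials

For $s\ge N_0$, candidate $s+1$ is enrolled if $U_{s+1}\le p_s(X_{s+1})$, where the $U_i$ are independent uniform variables. We always take $p_s(x)=1$ at doubtful points. At other points there are three choices.

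- The *strict trial* has $p_s(x)=0$. This is the practical procedure of MZC.
- A *two-level trial* has $p_s(x)=\pi_s$, which may depend on the observed past but not on $x$.
- The *graded trial* with exponent $a\in(0,\infty)$ has $p_s(x)=\{t h_s(x)/|\hat f_s(x)|\}^a$.

The trial stops at the first time $\tau$ at which $N$ patients have been enrolled or $T$ candidates screened, where $2N_0\le N\le T<\infty$. For the graded trial we also allow $T=\infty$. In that case $\tau$ is still finite, since $h_s\ge\sqrt{\kappa/N}$ and bounded outcomes keep $p_s$ away from zero.

## 3 Theoretical Analysis

We use the following conditions, patterned on those of MZC.

**(A0)** The functions $\eta_1$ and $\eta_{-1}$ are $L$-Lipschitz.

**(A1)** $|R|\le M$.

**(A2)** The kernel $K:\mathbb R^p\to[0,1]$ is Lipschitz and compactly supported, and $K\ge\ell_K>0$ on the unit ball.

**(A3)** The set $\mathcal X$ is compact. For some $1\le d\le p$, we have $c_1r^d\le\Pi(B(x,r))\le c_2r^d$ for all $x\in\mathcal X$ and $0<r\le1$.

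**(A4)** For some $0<\gamma\le d$, we have $\Pi(|f^*|\le u)\le K_2u^\gamma$ for all $u>0$.

The first two theorems also require the kernel to vanish smoothly.

**(A2′)** $K^{1/k}$ is Lipschitz for some $k>d$.

For example, $K(z)=(1-|z|^2/4)_+^{p+1}$ always qualifies. Below, $C$ and $c$ are positive constants that depend only on the constants in the assumptions and on $p,K,t,\kappa,a$. Subscripts indicate further dependence.

A *response region* is a Borel set $G$ with $\Pi(G)>0$, any two points of which are joined by a path of finite length in $\{x\in\mathcal X:f^*(x)\ne0\}$. If $\mathcal X$ is convex, every connected component of $\{f^*\neq0\}$ is a response region.

**Theorem 3.1.** *Assume (A0)–(A3) and (A2′), and let the strict trial run forever, with any $t,\kappa>0$ and $N_0\ge2$.*

*(i) Almost surely, for $\Pi$-almost every $x$ with $f^*(x)\ne0$, the recommendation $\hat D_s(x)$ is eventually constant. Denote its limit by $\hat D_\infty(x)$.*

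*(ii) For each response region $G$, almost surely, either $\hat D_\infty=D^*$ almost everywhere on $G$, or $\hat D_\infty=-D^*$ almost everywhere on $G$.*

*(iii) For every $n\geq1$, the second alternative has probability at most $C_n(N_0\sup_G|f^*|^{d+2})^{-n}$.*

On a convex support, the regret therefore converges to the sum of $\int_G|f^*|\,d\Pi$ over a random collection of lost components. Undercoverage never leaves a boundary permanently displaced.

To obtain a rate, we require that $|f^*|$ grow along some path from each point to a place where the pilot can determine its sign.

**(A5)** There are $\mu,u_0>0$ with the following property. Every $x$ with $f^*(x)\ne0$ is the start of a 1-Lipschitz path $\Gamma:[0,\ell]\to\mathcal X$ such that $|f^*(\Gamma(\ell))|\ge u_0$ and
$$|f^*(\Gamma(v))|\ge\mu(|f^*(x)|+v)\qquad(0\le v\le\ell).$$

For example, let $\Pi$ have a density bounded above and below on a convex body, and let $f^*$ be $C^1$. Suppose that at each zero of $f^*$ there are directions into the body with positive and with negative derivative. By compactness, (A5) holds, and (A4) holds with $\gamma=1$. This includes every linear contrast that takes both signs.

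**Theorem 3.2.** *Assume (A0)–(A5) and (A2′). In the strict trial, let $\bar D(x)$ be the majority vote of $\hat D_{N_0}(x),\ldots,\hat D_\tau(x)$. For all $t,\kappa>0$ and $n\ge1$,*
$$\mathbb E\,\mathcal R(\bar D)\le C\Big(N^{-\frac{1+\gamma}{2+d-\gamma}}+T^{-\frac{1+\gamma}{2+d}}\Big)+C_nN_0^{-n}.$$

With the pilot size $N_0=2\lfloor\sqrt N\rfloor$ of MZC and any sufficiently large $T$, the first term dominates. The strict trial then has the rate proved for their Algorithm 1, without its logarithmic factor and without valid intervals.

When (A5) is dropped, the treatment of patients who are not doubtful becomes decisive. Define
$$\beta=\frac{a(d+2)}{a+d+2},\qquad \gamma_a=\min(\beta,\gamma),\qquad a_*=\frac{\gamma(d+2)}{d+2-\gamma},$$
so that $\beta>\gamma$ exactly when $a>a_*$.

**Theorem 3.3.** *Assume (A0)–(A4). Each trial of Section 2.3 satisfies*
$$\mathbb E\,\mathcal R(\hat D_\tau)\le CN_0^{-\frac{1+\gamma}{2+d}}.\tag{3.1}$$
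*The graded trial with $a\ne a_*$ satisfies*
$$\mathbb E\,\mathcal R(\hat D_\tau)\le C\Big(N^{-\frac{1+\gamma}{2+d-\gamma_a}}+T^{-\frac{1+\gamma}{2+d}}\Big).\tag{3.2}$$

For the converse, let $\Pi$ be uniform on $[0,1]^d$ and let $0<\gamma\le1$. Let $\mathcal P_\gamma$ consist of the models satisfying (A0), (A1) and (A4) with $L=M=1$ and a sufficiently large constant $K_2=K_2(d)$.

**Theorem 3.4.** *Assume (A2). Let $\tilde D$ be any rule computed from the trial data, and put $\mathcal R^*=\sup_{\mathcal P_\gamma}\mathbb E\,\mathcal R(\tilde D)$.*

*(i) For the strict trial, $\mathcal R^*\ge cN_0^{-(1+\gamma)/(2+d)}$, whatever $N$ and $T$ are.*

*(ii) For every two-level trial, $\mathcal R^*\ge cN^{-(1+\gamma)/(2+d)}$.*

*(iii) For the graded trial, $\mathcal R^*$ is at least a constant times the right side of (3.2).*

*(iv) For any design enrolling at most $N$ patients, $\mathcal R^*\ge cN^{-(1+\gamma)/(2+d-\gamma)}$. When $\gamma=1$, this also holds on the subclass satisfying (A5) with $\mu=1/2$ and $u_0=1/8$.*

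Part (iv) restates lower bounds of Minsker (2012) and Castro and Nowak (2008) in our setting and serves as the benchmark. As $a$ increases from $0$ to $a_*$, the exponent of the graded trial moves from the conventional value to the optimal one. It stays optimal for every finite $a>a_*$. At $a=\infty$, which is the strict trial, the rate falls to that of the pilot.

## 4 Sample Size Consideration

The table gives the order of the number of randomized patients needed for expected regret $\epsilon$ in the setting of Theorem 3.4, when screening is not the constraint. The strict trial uses $N_0=2\lfloor\sqrt N\rfloor$. The second row is an upper bound, shown to be sharp for $\gamma=1$. The other rows are exact orders.

| Design | Class | Order of $N$ | $d=3,\ \gamma=1$ |
|---|---|---|---|
| Conventional, or best two-level | $\mathcal P_\gamma$ | $\epsilon^{-(2+d)/(1+\gamma)}$ | $\epsilon^{-5/2}$ |
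| Strict | $\mathcal P_\gamma$ with (A5) | $\epsilon^{-(2+d-\gamma)/(1+\gamma)}$ | $\epsilon^{-2}$ |
| Strict | $\mathcal P_\gamma$ | $\epsilon^{-2(2+d)/(1+\gamma)}$ | $\epsilon^{-5}$ |
| Graded, $a>a_*$ | $\mathcal P_\gamma$ | $\epsilon^{-(2+d-\gamma)/(1+\gamma)}$ | $\epsilon^{-2}$ |

MZC plan a trial by inverting the bound for their Algorithm 1. For the strict trial, that exponent is justified under (A5), but not under the Lipschitz and margin conditions alone. Since $a_*\le3/2$ whenever $\gamma\le1$, the graded trial with $a=2$ attains it on all these classes.

## 5 Discussion

Valid intervals serve two purposes in an active trial. They keep known boundaries from being misplaced, and they keep small regions from being overlooked. Pooling the data in a continuous estimator already accomplishes the first, and graded admission accomplishes the second.

Several questions remain. Theorem 3.1 concerns the current rule $\hat D_s$, but the rate in Theorem 3.2 is proved for the vote, which protects against stopping during a brief false boundary. We have not proved that rate for $\hat D_\tau$. We do not treat the upper bound at $a=a_*$ or the Gaussian process intervals of MZC. Finally, our constants deteriorate as $t\to0$, so the results do not identify the best multiplier for a small trial.

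## Appendix A Technical Proofs

Let $\|\cdot\|_q$ denote the $L_q$ norm. Bounds involving $q$ or $n$ hold for all $q,n\ge1$. We imagine that the trial continues after $\tau$ and that $(A_i,R_i)$ is generated for every candidate. Let $\mathcal F_s$ be the completed $\sigma$-field of the first $s$ candidates. Sections A.1 and A.2 apply to all three trials.

### A.1 Cells and Scales

Put $H=\max(\operatorname{diam}\mathcal X,\sqrt\kappa)$. For $s\ge2$, the bandwidth $h_s$ takes values in $(0,H]$ and is nonincreasing in $s$. It is 1-Lipschitz in $x$, because $B(x,h)\subset B(y,h+|x-y|)$. In particular, $\hat f_s$ is continuous.

A *scale* is a number $r=H2^{-i}$ with $i\in\{0,1,\ldots\}$. Summing over scales,
$$\sum_r r^{-b}(1+u/r)^{-n}\le C_{b,n}u^{-b}\qquad(u>0,\ 0<b<n).\tag{A.1}$$

At each scale, partition $\mathcal X$ into the Voronoi *cells* $Q$ of a maximal $r/8$-separated set, with centers $x_Q$. Let $Q^+=\mathcal X\cap B(x_Q,r/4)$. Then $Q\subset B(x_Q,r/8)$, and (A3) gives $\Pi(Q)\ge cr^d$. Hence a ball of radius $r$ meets at most $C$ cells of scale $r$. In any expression involving $Q$, the letter $r$ denotes its scale.

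The *cell of $x$ at time $s$* is the cell containing $x$ whose scale satisfies $r/2<h_s(x)\le r$. A cell is *current* at time $s$ if it is the cell of one of its points. In that case
$$r/8\le h_s\le 11r/8\quad\text{on }Q^+.\tag{A.2}$$
Define
$$W_Q=\sum_{s\ge N_0}I\{Q\text{ current at }s,\ X_{s+1}\in Q^+\}E_{s+1},\qquad
\widetilde W_Q=\sum_{s\ge N_0}I\{Q\text{ current at }s\}\int_{Q^+}p_s\,d\Pi .$$

**Lemma A.1.** $\|W_Q\|_q+\|\widetilde W_Q\|_q\le C_qr^{-2}$.

*Proof.* If $x\in Q$ and $h_s(x)>r/2$, one arm has fewer than $4\kappa r^{-2}$ patients in $B(x,r/2)\supset Q^+$. The treatments of the patients counted by $W_Q$ are successive fair coin tosses. So $W_Q$ is at most the number of tosses needed to see each side $\lceil4\kappa r^{-2}\rceil$ times. The waiting time for either side is a sum of at most $Cr^{-2}$ geometric variables, which bounds $\|W_Q\|_q$.

For $\widetilde W_Q$, use the inequality $\|\sum\mathbb E(Y_{s+1}\mid\mathcal F_s)\|_q\le C_q\|\sum Y_{s+1}\|_q$ for nonnegative variables $Y_s$ (Burkholder, 1973). ∎

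### A.2 Properties of the Kernel Estimate

#### A.2.1 Preliminaries

A kernel window may contain a very large number of adaptively recruited patients with tiny weights. We need a noise bound that depends on their total weight and not on their number.

Let $\Theta=[-1,1]^p\times[1/2,8]$, and let $K_\theta:\mathcal X\to[0,1]$ satisfy $|K_\theta-K_{\theta'}|\le C|\theta-\theta'|$ for $\theta,\theta'\in\Theta$. Let $\xi_i$ be martingale differences bounded by $C$, in a filtration for which $X_i$ and $e_i\in\{0,1\}$ are predictable. Put
$$w_s(\theta)=\sum_{i\le s}e_iK_\theta(X_i),\qquad S_s(\theta)=\sum_{i\le s}e_iK_\theta(X_i)\xi_i .$$

**Lemma A.2.** *For each $v\ge1$ there is a variable $Y\ge1$ with $\|Y\|_q\le C_q$ such that, for all $s,\theta,\theta'$,*
$$|S_s(\theta)|\le Yv^{-1/2}\{v+w_s(\theta)\},$$
$$|S_s(\theta)-S_s(\theta')|\le Yv^{-1/2}|\theta-\theta'|^{1/4}\{v+w_s(\theta)+w_s(\theta')\}.$$

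*Proof.* For $l\ge0$ let $\phi_l(z)=\min(z,2^{-l})-\min(z,2^{-l-1})$. Define $S^l_s$ like $S_s$, with $\phi_l(K_\theta)$ in place of $K_\theta$. Then $S_s=\sum_lS^l_s$.

Cover $\Theta$ by at most $C2^{l(p+1)}$ overlapping subcubes $\Delta$ of side $c2^{-l}$. Choose them so that each $K_\theta(x)$ varies by at most $2^{-l-2}$ over a cube, and any two points within distance $c'2^{-l}$ share a cube. Let
$$\mathcal U_\Delta=\{x:K_\theta(x)>2^{-l-1}\text{ for some }\theta\in\Delta\},\qquad m_s=\sum_{i\le s}e_iI\{X_i\in\mathcal U_\Delta\}.$$
For $\theta\in\Delta$, the function $\phi_l(K_\theta)$ vanishes off $\mathcal U_\Delta$, and $K_\theta\ge2^{-l-2}$ on $\mathcal U_\Delta$. Thus $m_s\le2^{l+2}w_s(\theta)$. Write
$$[g]_\Delta=\sup_\Delta|g|+\sup_{\theta\ne\theta'\in\Delta}\frac{|g(\theta)-g(\theta')|}{(2^l|\theta-\theta'|)^{1/4}} .$$

Fix an integer $m\ge1$. By the Burkholder–Davis–Gundy inequality, the maximum of $2^l|S^l_s(\theta)|$ over $\{s:m_s\le m\}$ has $L_q$ norm at most $C_q\sqrt m$. For the increment between $\theta$ and $\theta'$ in $\Delta$, the corresponding bound is $C_q\sqrt m\,2^l|\theta-\theta'|$.

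We use Kolmogorov's criterion in the following form (Revuz and Yor, 1999, Theorem I.2.1). If a continuous Banach-valued process on the unit cube of $\mathbb R^{p+1}$ is bounded by 1 and 1-Lipschitz in $L_q$, with $q>4(p+1)$, then its $C^{1/4}$ norm is bounded by $C_q$ in $L_q$. Apply it, after rescaling, to the vector of the first $m$ partial sums with the maximum norm. This gives
$$\Big\|\sup_{s:\,m_s\le m}2^l[S^l_s]_\Delta\Big\|_q\le C_q\sqrt m .$$
Taking $m=\lceil2^{i+l}v\rceil$ for $i=0,1,\ldots$ shows that
$$Y_\Delta=\sup_s\frac{2^l[S^l_s]_\Delta\sqrt{2^lv}}{2^lv+m_s}\quad\text{satisfies}\quad\|Y_\Delta\|_q\le C_q\sum_{i\ge0}2^{-i/2}.$$
Hence $Y_l=\max_\Delta Y_\Delta$ has $\|Y_l\|_q\le C_q2^{l(p+1)/q}$. For every $\theta\in\Delta$,
$$[S^l_s]_\Delta\le4Y_l2^{-l/2}v^{-1/2}\{v+w_s(\theta)\}.$$

Both assertions follow for $S^l_s$ with $C2^{-l/4}Y_l$ in place of $Y$. Indeed, if $\theta,\theta'$ share no cube, then $2^l|\theta-\theta'|\ge c'$, and the two values can be bounded separately. Take $Y=1+C\sum_l2^{-l/4}Y_l$. Its $L_q$ norm is bounded for $q>4(p+1)$, and hence for all $q$. ∎

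#### A.2.2 Some Bounds for the Kernel Estimator

**Lemma A.3.** *For each cell there is a variable $Z_Q\ge1$ with $\|Z_Q\|_q\le C_q$ and the following property. Whenever $Q$ is current at time $s\ge N_0$ and $x,y\in Q^+$,*
$$|\hat f_s(x)-f^*(x)|\le Z_Qr.\tag{A.3}$$
*Under (A2′), writing $z=|x-y|/r$, we also have*
$$|\hat f_s(x)-\hat f_s(y)|\le Z_Qr\,(z^{1/4}+\Lambda_{Q,s}z).\tag{A.4}$$
*Here $\Lambda_{Q,s}\ge1$ is nondecreasing in $s$, and $\|\Lambda_{Q,s}^k\|_q\le C_q(1+sr^{d+2})$.*

*Proof.* Fix an arm $j$. Apply Lemma A.2 with $v=(H/r)^2$, $e_i=E_iI\{A_i=j\}$, $\xi_i=R_i-\eta_{A_i}(X_i)$ and
$$K_\theta(\cdot)=K\big(\theta_2\{\theta_1-(\cdot-x_Q)/r\}\big),\qquad\theta=(\theta_1,\theta_2)\in\Theta.$$
These functions vanish outside a ball $B(x_Q,Cr)$ and are uniformly Lipschitz in $\theta$.

The estimate at $x$ uses $\theta=((x-x_Q)/r,\ r/h_s(x))$, which lies in $\Theta$ by (A.2). Its denominator satisfies $w:=w_s(\theta)\ge\ell_K\kappa h_s(x)^{-2}\ge cv$. We have $\hat\eta_{s,j}(x)-\eta_j(x_Q)=\Sigma/w$, where
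$$\Sigma=S_s(\theta)+\sum_{i\le s}e_iK_\theta(X_i)\{\eta_j(X_i)-\eta_j(x_Q)\}.$$
Lemma A.2 and (A0) give $|\Sigma|/w\le CYr$. This proves (A.3), with $Z_Q$ a constant times the sum of the variables $Y$ for the two arms.

Let $\theta',w',\Sigma'$ correspond to $y$, and assume $w\ge w'$ by symmetry. Since $h_s$ is 1-Lipschitz, $|\theta-\theta'|\le Cz$. Let $m$ be the number of the first $s$ candidates in $B(x_Q,Cr)$, and put $\Lambda=\Lambda_{Q,s}=(1+r^2m)^{1/k}$. The moment bound holds because $m$ is binomial with mean at most $Csr^d$. By (A2′) and Hölder's inequality,
$$\sum_{i\le s}e_i|K_\theta-K_{\theta'}|(X_i)\le Cz\sum_{i\le s}e_i\big(K_\theta^{1-1/k}+K_{\theta'}^{1-1/k}\big)(X_i)\le Cz\,m^{1/k}w^{1-1/k}\le Cz\Lambda w .$$
Therefore $|w-w'|\le Cz\Lambda w$ and $|\Sigma-\Sigma'|\le CYr(z^{1/4}+\Lambda z)w$. Now (A.4) follows from
$$\frac\Sigma w-\frac{\Sigma'}{w'}=\frac{\Sigma-\Sigma'}w+\frac{\Sigma'}{w'}\cdot\frac{w'-w}w .\qquad∎$$

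For any constant $C'$, Markov's inequality gives
$$\mathbb P(u\le C'Z_Qr)\le C_n(1+u/r)^{-n}.\tag{A.5}$$
We always combine such bounds by Hölder's inequality, so no independence among $Z_Q$, $W_Q$, $\widetilde W_Q$ and $\Lambda_{Q,s}$ is needed.

**Lemma A.4.** *Let $g:\mathcal X\to(0,\infty)$ be $C'$-Lipschitz. Count the times $s\ge N_0$ at which $E_{s+1}=1$ and $g(X_{s+1})\le C'Z_Qr$, where $Q$ is the cell of $X_{s+1}$ at time $s$. This count has $L_q$ norm at most $C_{q,C'}\int g^{-d-2}d\Pi$.*

*Proof.* The count is at most $\sum_QW_QI\{\sup_Qg\le2C'Z_Qr\}$. By Lemma A.1, (A.5) and $\Pi(Q)\ge cr^d$, its norm is at most a constant times $\sum_rr^{-d-2}\int(1+g/r)^{-n}d\Pi$. Apply (A.1). ∎

We will use this together with a consequence of (A.3): if $x$ is doubtful and $Q$ is its cell, then
$$|f^*(x)|\le(1+t)Z_Qr.\tag{A.6}$$

**Lemma A.5.** *If $u=|f^*(x)|>0$, then*
$$\mathbb P\{\hat D_s(x)\ne D^*(x)\text{ for some }s\ge N_0\}\le C_n(N_0u^{d+2})^{-n}.$$

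*Proof.* An error while the cell $Q$ of $x$ has scale $r$ requires both $Z_Q\ge u/r$ and $h_{N_0}(x)>r/2$. The first event has probability at most $C_n(r/u)^{2n(d+2)}$.

The second requires one of two binomial counts, each with mean at least $c(N_0-2)r^d$, to be below $4\kappa r^{-2}$. When $N_0r^{d+2}$ exceeds a large constant, Chernoff's inequality and $r\le H$ bound its probability by $2\exp(-cN_0r^{d+2})$. In all cases it is therefore at most $C_n(N_0r^{d+2})^{-2n}$.

Sum the first bound over scales with $r^2\le uN_0^{-1/(d+2)}$ and the second over the remaining scales. ∎

### A.3 Proof of Theorem 3.1

#### A.3.1 Duration of a False Boundary

Put $\varepsilon=d/k<1$ and $b=(d+2)(1-\varepsilon)$. Let $\Gamma:[0,\ell]\to\{f^*\ne0\}$ be a 1-Lipschitz path. Let $F_m(\Gamma)$ count the times $s\in[N_0,m]$ at which $\hat f_s$ vanishes somewhere on $\Gamma$.

**Lemma A.6.** *Under (A2′),*
$$\|F_m(\Gamma)\|_q\le C_qm^\varepsilon\Big\{|f^*(\Gamma(0))|^{-b}+\int_0^\ell|f^*(\Gamma(v))|^{-b-1}dv\Big\}.$$

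*Proof.* Let $F_{m,Q}$ count the times $s\in[N_0,m]$ at which $Q$ is the cell of some zero $x$ of $\hat f_s$. At such a time, consider the points $y\in\mathcal X$ with
$$|y-x|\le \frac{cr}{\Lambda_{Q,m}Z_Q^4},\qquad\text{where } c\le\tfrac18\text{ and }c^{1/4}+c\le \tfrac t8.$$
They lie in $Q^+$, and (A.4) and (A.2) give $|\hat f_s(y)|\le tr/8\le th_s(y)$. So they are all doubtful. By (A3), each counted time adds at least $c'r^d\Lambda_{Q,m}^{-d}Z_Q^{-4d}$ to $\widetilde W_Q$. Thus, pathwise,
$$F_{m,Q}\le\min\big\{m,\ Cr^{-d}\,\widetilde W_Q\,\Lambda_{Q,m}^d\,Z_Q^{4d}\big\}.$$
By Lemmas A.1 and A.3, its $L_q$ norm is at most
$$C_q\min\{m,\ r^{-d-2}(1+mr^{d+2})^\varepsilon\}\le C_qm^\varepsilon r^{-b}.$$
By (A.3), $F_{m,Q}=0$ unless $|f^*(x_Q)|\le CZ_Qr$. With $\psi_r=(1+|f^*|/r)^{-n}$, inequality (A.5) then gives
$$\|F_{m,Q}\|_q\le C_{q,n}m^\varepsilon r^{-b}\psi_r(x_Q).$$

Now $F_m(\Gamma)$ is at most the sum of $F_{m,Q}$ over cells meeting $\Gamma$. If $\ell>r$, cut $[0,\ell]$ into intervals with lengths in $[r/2,r]$. Otherwise keep it as one interval. The image of each interval meets at most $C$ cells of scale $r$, and $\psi_r$ varies on these by a bounded factor. Hence the sum of $\psi_r(x_Q)$ over cells of scale $r$ meeting $\Gamma$ is at most
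$$C_n\Big\{\psi_r(\Gamma(0))+r^{-1}\int_0^\ell\psi_r(\Gamma(v))\,dv\Big\}.$$
Take $n>b+1$ and sum over scales using (A.1). ∎

#### A.3.2 Main Proof

*Step 1: recruitment concentrates on the true boundary.* Fix $u>0$. By (A.6) and Lemma A.4 with $g\equiv u$, the expected number of enrollments in $\{|f^*|\ge u\}$ is finite. After the pilot, this expectation equals
$$\mathbb E\int_{|f^*|\ge u}\#\{s\ge N_0:x\text{ is doubtful at }s\}\,\Pi(dx).$$
Let $u$ tend to zero along a sequence. Almost surely, each set $\{|f^*|\ge u\}$ receives finitely many patients, and almost every $x$ with $f^*(x)\ne0$ is doubtful only finitely often. The first property implies $h_\infty(x):=\lim_sh_s(x)>0$ whenever $f^*(x)\ne0$.

*Step 2: the estimate converges.* Fix $x$ with $f^*(x)\ne0$. Put $K_{i,s}=E_iK((x-X_i)/h_s(x))$ and $w_s=\sum_{i\le s}K_{i,s}$. Choose $c>0$ with $K\ge\ell_K/2$ on $B(0,1+c)$.

If infinitely many patients are enrolled in $B(x,(1+c)h_\infty(x))$, then $w_s\to\infty$. Otherwise $h_s(x)$ is eventually constant, and $w_s$ is eventually nondecreasing. If it is also bounded, the numerators and denominators of $\hat\eta_{s,\pm1}(x)$ converge absolutely, the latter to positive limits. So $\hat f_s(x)$ converges, except possibly when $w_s\to\infty$.

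Suppose that $w_s\to\infty$. The cell of $x$ is eventually constant, since $h_\infty(x)>0$. For each of the countably many cells, apply Lemma A.2 to the kernels in the proof of Lemma A.3. This time take $e_i=E_i$, and for $i>2$ take either
$$\xi_i=A_i\qquad\text{or}\qquad\xi_i=A_iR_i-f^*(X_i)/2,$$
with $\xi_1=\xi_2=0$. We obtain $\limsup_s|\sum_{i\le s}K_{i,s}\xi_i|/w_s\le Yv^{-1/2}$. Along $v=4^l$ the right side has summable expectations, so it tends to zero almost surely. Step 1 also gives $\sum_{i\le s}K_{i,s}f^*(X_i)=o(w_s)$. Since $I\{A_i=j\}=(1+jA_i)/2$, both arms satisfy
$$\hat\eta_{s,j}(x)=\frac{\sum_{i\le s}K_{i,s}R_i+o(w_s)}{w_s+o(w_s)} .$$
Thus $\hat f_s(x)\to0$, and $\hat f_s(x)$ converges in this case too.

If $x$ is doubtful only finitely often, the limit of $\hat f_s(x)$ has absolute value at least $th_\infty(x)>0$. This proves (i).

*Step 3: the limit is constant on a region.* Join $x,y\in G$ by a path $\Gamma$ in $\{f^*\ne0\}$, parametrized by arc length. If $\hat D_s(x)\ne\hat D_s(y)$ for all large $s$, continuity of $\hat f_s$ gives $F_m(\Gamma)/m\to1$. By Lemma A.6 and Fatou's lemma, this event has probability zero. Fubini's theorem shows that, almost surely, $\hat D_\infty(x)=\hat D_\infty(y)$ for almost every pair in $G\times G$. Since $D^*$ is constant on $G$, this proves (ii).

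For (iii), fix $y\in G$ with $|f^*(y)|\ge\frac12\sup_G|f^*|$. On the event that $\hat D_s(y)=D^*(y)$ for all $s\ge N_0$, the same argument gives $\hat D_\infty=D^*$ almost everywhere on $G$. Apply Lemma A.5. ∎

### A.4 Proofs of Theorems 3.2 and 3.3

#### A.4.1 Screening Time and a Comparison Inequality

For the strict trial, set $\gamma_a=\gamma$.

**Lemma A.7.** *For the strict trial, and for the graded trial with $a\ne a_*$,*
$$\|1/\tau\|_2\le C\big(N^{-\frac{d+2}{d+2-\gamma_a}}+T^{-1}\big).$$

*Proof.* We use only the inequality $p_s\le\min\{1,(th_s/|\hat f_s|)^a\}$. The strict trial satisfies it for every finite $a$, so there we fix any $a>a_*$.

Let $\nu_m$ count the enrollments after the pilot among the first $m$ candidates. Put
$$\rho=m^{-1/(d+2)},\qquad\lambda=\frac{d+2}{a+d+2},\qquad u=\rho+|f^*|,\qquad g=\rho^\lambda u^{1-\lambda}.$$
Then $g\le u$, $g$ is $2L$-Lipschitz, $(g/u)^a=(\rho/u)^\beta$, and $g^{-d-2}=m(\rho/u)^\beta$. Since $\beta\ne\gamma$, a dyadic decomposition and (A4) give
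$$m\int(\rho/u)^\beta d\Pi\le Cm\rho^{\gamma_a}=Cm^\zeta,\qquad\zeta=1-\frac{\gamma_a}{d+2}>0.$$
By Lemma A.4, the enrollments at points with $g\le4Z_Qr$ contribute at most $C_qm^\zeta$ to $\|\nu_m\|_q$.

At every other point, $p_s\le C(\rho/u)^\beta$. This is clear if $|f^*|\le\rho$. If $|f^*|>\rho$, then (A.3) gives $|\hat f_s|\ge u/2-g/4\ge u/4$, while $h_s\le r\le g$. So the remaining enrollments number at most
$$\sum_{i\le m}I\{U_i\le C(\rho/u(X_i))^\beta\},$$
a binomial variable with mean at most $Cm^\zeta$. Therefore $\|\nu_m\|_q\le C_qm^\zeta$.

For $m<T$ it follows that
$$\mathbb P(\tau\le m)\le\mathbb P(\nu_m\ge N/2)\le C_q(m/N^{1/\zeta})^{q\zeta}.$$
Taking $q\zeta>2$ and summing over dyadic $m$ gives $\mathbb E\tau^{-2}\le C(N^{-2/\zeta}+T^{-2})$. ∎

**Lemma A.8.** *Let $\tilde D$ be a random rule. Suppose that for each $x$ with $f^*(x)\ne0$ there is a variable $\sigma(x)\ge0$ with*
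$$\|\sigma(x)\|_2\le C|f^*(x)|^{-d-2},\qquad\mathbb P\{\tilde D(x)\ne D^*(x),\ \tau>\sigma(x)\}\le\alpha .$$
*Then $\mathbb E\,\mathcal R(\tilde D)\le C\big(\|1/\tau\|_2^{(1+\gamma)/(d+2)}+\alpha\big)$.*

*Proof.* Define $\rho$ by $\rho^{d+2}=\|1/\tau\|_2$. The Markov and Cauchy–Schwarz inequalities give $\mathbb P\{\tau\le\sigma(x)\}\le C(\rho/|f^*(x)|)^{d+2}$. By (A4) and $\gamma<d+1$,
$$\int|f^*|\min\{1,(\rho/|f^*|)^{d+2}\}\,d\Pi\le C\rho^{1+\gamma}\sum_{i\ge0}2^{i(\gamma-d-1)}\le C\rho^{1+\gamma}.$$
The remaining errors contribute at most $2M\alpha$. ∎

#### A.4.2 Main Proofs

*Proof of Theorem 3.2.* Fix $x$ with $u=|f^*(x)|>0$, and take the path $\Gamma$ from (A5). Lemma A.6 gives $\|F_m(\Gamma)\|_q\le C_qm^\varepsilon u^{-b}$. Let $\sigma(x)=\sup\{m\ge0:F_m(\Gamma)\ge m/4\}$. For $m\geq1$,
$$\mathbb P\{\sigma(x)\ge m\}\le\sum_{i\ge0}\mathbb P\{F_{2^{i+1}m}(\Gamma)\ge2^im/4\}\le C_q(mu^{d+2})^{-(1-\varepsilon)q}.$$
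Taking $(1-\varepsilon)q>2$ gives $\|\sigma(x)\|_2\le Cu^{-d-2}$.

By Lemma A.5, with probability at least $1-C_nN_0^{-n}$, every interim rule is correct at $\Gamma(\ell)$. On that event, each error at $x$ produces a zero on $\Gamma$. If the vote is wrong at $x$, then $F_\tau(\Gamma)\ge(\tau-N_0+1)/2\ge\tau/4$, since $\tau\ge N\ge2N_0$. Thus $\tau\le\sigma(x)$. Apply Lemmas A.7 and A.8. ∎

*Proof of Theorem 3.3.* Inequality (3.1) follows from Lemma A.5 with $n=1$ and the integral in the proof of Lemma A.8, with $\rho=N_0^{-1/(d+2)}$.

For (3.2), fix $x$ with $u=|f^*(x)|>0$, and let $Q_r$ be the cell of scale $r$ containing it. While $Q_r$ is the cell of $x$, inequalities (A.2) and (A.3) give $p_s\ge c(u/r+Z_{Q_r})^{-a}$ throughout $Q_r^+$. The number of such times is therefore at most $Cr^{-d}\widetilde W_{Q_r}(u/r+Z_{Q_r})^a$.

Let $\mathcal E_r$ be the event that $u\le Z_{Q_{r'}}r'$ for some scale $r'\le r$. A union bound gives $\mathbb P(\mathcal E_r)\le C_n(1+u/r)^{-n}$. If $\hat D_\tau(x)$ is wrong, then $\mathcal E_r$ holds for the scale of $x$ at time $\tau$. It then holds for the scales at all earlier times, because bandwidths decrease. Since $\tau\le2(\tau-N_0+1)$, we obtain
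$$\tau\le\sigma(x):=C\sum_rr^{-d}\,\widetilde W_{Q_r}(u/r+Z_{Q_r})^a\,I(\mathcal E_r).$$
Hölder's inequality, Lemma A.1 and (A.1) give, for $n>a+d+2$,
$$\|\sigma(x)\|_2\le C_n\sum_rr^{-d-2}(1+u/r)^{a-n}\le Cu^{-d-2}.$$
Apply Lemmas A.7 and A.8 with $\alpha=0$. ∎

### A.5 Proof of Theorem 3.4

*Construction.* Fix $0<\delta\le1/4$. Put $m=\lceil\delta^{\gamma/d-1}/4\rceil$ and $J=m^d\asymp\delta^{\gamma-d}$. The cube $[0,2\delta m]^d\subset[0,1]^d$ contains $J$ disjoint open balls $B_j$ of radius $\delta$, with centers $z_j$. Let
$$\varphi(x)=\min\Big\{\min_j|x-z_j|-\delta/2,\ 1/2\Big\}.$$
For $\omega\in\{0,1\}^J$, let $f_\omega=\delta/2$ on each $B_j$ with $\omega_j=0$, and $f_\omega=\varphi$ elsewhere. Take $R\in\{-1,1\}$ and $\eta_{\pm1}=\pm f_\omega/2$.

Each $f_\omega$ is 1-Lipschitz, and $|f_\omega|\ge|\varphi|$. For $u\le\delta/2$,
$$\Pi(|\varphi|\le u)\le CJ\delta^{d-1}u\le Cu^\gamma,$$
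because $\gamma\le1$. For $\delta/2<u<1/2$, the set $\{|\varphi|\le u\}$ lies in a cube of side $2\delta m+4u\le Cu^{\gamma/d}$. These constants depend only on $d$, so all the models belong to $\mathcal P_\gamma$.

*Reduction.* Let $N(B_j)$ be the number of patients enrolled in $B_j$. Changing $\omega_j$ from 0 to 1 alters the outcome law only in $B_j$, by a Kullback–Leibler divergence of at most $C\delta^2$ per patient. By the chain rule, the divergence between the two trial laws is at most $C\delta^2\mathbb E_\omega N(B_j)$. The change also moves the contrast on $B(z_j,\delta/4)$ from $\delta/2$ to at most $-\delta/4$.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Apply this to $\tilde D(x)$ for each $x\in B(z_j,\delta/4)$, integrate, sum over $j$ and average over $\omega$, as in Assouad's method. Jensen's inequality gives
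$$\mathcal R^*\ge cJ\delta^{d+1}e^{-C\delta^2\bar\nu}\ge c\,\delta^{1+\gamma}e^{-C\delta^2\bar\nu},\tag{A.7}$$
where $\bar\nu$ is the average of $\mathbb E_\omega N(B_j)$ over pairs $(j,\omega)$ with $\omega_j=0$.

*Parts (i) and (ii).* Let $\omega_j=0$ and $g(x)=\delta+|x-z_j|$. On $B_j$ we have $g\le4f_\omega$. By (A.6) and Lemma A.4, the expected number of doubtful patients ever enrolled in $B_j$ after the pilot is at most
$$C\int g^{-d-2}d\Pi\le C\delta^{-2}.$$
Every other enrolled patient belongs to the pilot or has $U_{s+1}\le\pi_s$. These criteria do not involve the patient's covariates. Everyone who meets them is enrolled, so there are at most $n_0$ such patients, where $n_0=N_0$ in the strict trial and $n_0=N$ in a two-level trial. Hence $\bar\nu\le C(\delta^{-2}+n_0\delta^d)$. Take $\delta=n_0^{-1/(d+2)}/4$ in (A.7).

*Part (iv).* Every design has $\sum_jN(B_j)\le N$, so $\bar\nu\le2N/J$. Take $\delta=N^{-1/(2+d-\gamma)}/4$.

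For the assertion under (A5), write $x=(x',x_d)$ and use instead
$$f_\omega(x)=\tfrac12\Big\{x_d-\tfrac12-\sum_j\omega_j(\delta-|x'-z_j|)_+\Big\}.$$
Here the $z_j$ are the centers of $J\asymp\delta^{1-d}$ disjoint balls of radius $\delta$ in $[0,1]^{d-1}$. For $d=1$ the sum is $\omega_1\delta$. Condition (A4) holds with $\gamma=1$ and $K_2=4$, and vertical paths verify (A5).

Let $B_j$ be the cylinder over the $j$th ball. Changing $\omega_j$ alters the contrast only in $B_j$, by at most $\delta/2$. On the set
$$\{|x'-z_j|\le\delta/4,\ \ \delta/4\le x_d-\tfrac12\le\delta/2\},$$
it moves the contrast from at least $\delta/8$ to at most $-\delta/8$. So (A.7) holds with $\gamma=1$, and the same choice of $\delta$ applies.

*Part (iii).* Return to the first construction. Wald's identity gives $\bar\nu\le C\delta^d\max_\omega\mathbb E_\omega\tau$.

Before stopping, $\int n_{s,1}(x,h)\,\Pi(dx)\le CNh^d$. Markov's inequality then gives $\Pi(h_s\le h)\le CNh^{d+2}$. Thus $h_s\ge cN^{-1/(d+2)}$ on at least half of the population. Since $|\hat f_s|\le2$, each candidate is enrolled with conditional probability at least $cN^{-a/(d+2)}$. Consequently,
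$$\mathbb E_\omega\tau\le T_1:=\min\{T,\ CN^{1+a/(d+2)}\}.$$
Take $\delta=T_1^{-1/(d+2)}/4$ in (A.7). Since $2+d-\beta=(d+2)^2/(a+d+2)$, we obtain
$$\mathcal R^*\ge c\max\big\{T^{-\frac{1+\gamma}{2+d}},\ N^{-\frac{1+\gamma}{2+d-\beta}}\big\}.$$
Together with (iv), this proves (iii). ∎
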